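# Approximate diagonalization with bounds independent of the dimension

Claude

*Autonomous unpublished manuscript*

Let $A$ be a square complex matrix with $\|A\|\le1$, and let $0<\varepsilon\le1$. We prove that a complex perturbation of spectral norm at most $\varepsilon$ makes $A$ diagonalizable, with at most $C\varepsilon^{-18}$ distinct eigenvalues and with an eigenvector matrix of condition number at most $\exp(C\varepsilon^{-18}\log(2/\varepsilon))$. The constant $C$ is absolute, so neither bound depends on the order of $A$. The construction deflates whole subspaces of singular vectors of shifted matrices, and is restarted with a reserve of deflated vectors. As a consequence, every quasidiagonal operator is a norm limit of algebraic block diagonal operators.

**keywords:** Approximate diagonalization, Deflation, Singular vectors, Minimal polynomial, Quasidiagonal operators

## 1 Introduction

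A normal matrix of norm one is within $\varepsilon$ of a matrix with $O(\varepsilon^{-2})$ distinct eigenvalues and an orthonormal basis of eigenvectors, however large its order $n$. A general matrix may have only one eigenvector, and Davies [2] asked how well conditioned an eigenvector basis can be made by a perturbation of norm $\varepsilon$.

Banks, Kulkarni, Mukherjee and Srivastava [3] obtained the condition number $4n^{3/2}(1+1/\varepsilon)$ from a Gaussian perturbation. This became the basis of the diagonalization algorithm in [4]. Colbrook [5] recently gave a deterministic construction with bounds polynomial in $n/\varepsilon$. All these bounds grow with $n$. For noise with independent, identically distributed entries the growth is real, since eigenvalues in the bulk then have condition numbers at least $n^{1/2-o(1)}$ [6].

We show that the dependence on $n$ can be removed. Theorem 5.2 states that every complex matrix of norm at most one is within $\varepsilon$ of a complex matrix whose minimal polynomial has degree $O(\varepsilon^{-18})$. Degree of order $\varepsilon^{-2}$ is sometimes necessary. Theorem 5.3 then gives an eigenvector condition number that depends only on $\varepsilon$. This bound is exponential in a power of $1/\varepsilon$, so it improves on [3] when $n$ is large for the given $\varepsilon$. These are existence results, and no claim is made about computational cost.

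There is a related question in operator theory. Voiculescu's description of the norm limits of algebraic operators [7] applies to a bounded direct sum of matrices. It allows the approximants to mix the summands, and so it does not give a uniform bound for matrices. To our knowledge, the question whether the approximants can be kept quasidiagonal goes back to Davidson, Herrero and Salinas [8]. Theorem 5.4 answers it affirmatively.

Our starting point is Ravibabu's least squares modification of the Jacobi-Davidson method [1]. That method can stagnate at a right singular vector of $A-\theta I$, and [1] closes by asking for a theory of such vectors as eigenvector approximations. We study them through backward error, taking whole subspaces of them at once.

Several ingredients have predecessors. The integral identity in Lemma 3.1 is a weighted relative of the formula for the Laplacian of the regularized log-determinant; see [10]. Algorithm 1 avoids directions that already carry a large error, in the spirit of [11]. Absorbing a small block in a large normal one is an idea familiar from operator approximation [9] and from Lin's work on almost commuting matrices [12]. Lemma 4.2 is a quantitative form of arguments of Rota [13] and Apostol and Salinas [14]. We prove each of these ingredients in the form needed.

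Section 2 recalls deflation. In Section 3 we modify it so that the errors do not pile up, which gives degree $O(\varepsilon^{-2}\log^2 2n)$. Section 4 shows how auxiliary blocks can move eigenvalues off a grid. Section 5 removes $n$ by restarting, and Section 6 lists what remains open.

## 2 Deflation with singular vectors

All matrices are complex, and $\|\cdot\|$ is the spectral norm. We write $\operatorname{ord}B$ for the order of a square matrix $B$ and $\deg B$ for the degree of its minimal polynomial. Both are zero for an empty matrix. The orthogonal projection onto $\mathcal U$ is $P_{\mathcal U}$.

*Block triangular* means block upper triangular with respect to an orthogonal decomposition of the space. A perturbation of a diagonal block is extended by zero to the whole space. This preserves its norm, the triangular form and the other diagonal blocks. The constants $c$, $C$, $C_1$ and those in $O(\cdot)$ are absolute.

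**Observation 1.** *The degree of a block triangular matrix is at least the degree of each diagonal block, and at most the sum of these degrees. A matrix of degree at most $d$ has a block triangular form with at most $d$ diagonal blocks, all of them scalar.*

*Proof.* A polynomial that annihilates the matrix annihilates each diagonal block. The product of the minimal polynomials of the diagonal blocks annihilates the matrix. If $\prod_{j\le d}(B-\lambda_jI)=0$, the kernels of the partial products form the required chain of invariant subspaces. ∎

Let $N_B(\theta,h)$ be the number of singular values of $B-\theta I$ in $[0,h]$. It is the largest dimension of a subspace on which $\|(B-\theta I)u\|\le h\|u\|$, and it is additive over orthogonal direct sums.

**Observation 2.** *We have*
$$N_{B+E}(\theta,h)\le N_B(\theta,h+\|E\|),\qquad N_{B+E}(\theta,h)\le N_B(\theta,h)+\operatorname{rank}E .$$
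*If $B'$ is a diagonal block of a block triangular form of $B$, then $N_{B'}(\theta,h)\le N_B(\theta,h)$.*

*Proof.* The first bound is the triangle inequality. For the second, intersect the subspace with $\ker E$. The last statement holds for a leading block by restriction. It holds for a trailing block because $N_{B^*}(\bar\theta,h)=N_B(\theta,h)$. Together these cover every diagonal block. ∎

Suppose that $\|(B-\theta I)u\|\le h\|u\|$ on a subspace $\mathcal U$. To *deflate* $\mathcal U$ is to add to $B$ the matrix
$$E=-(B-\theta I)P_{\mathcal U}.\tag{1}$$
It has norm at most $h$ and rank at most $\dim\mathcal U$, and it vanishes on $\mathcal U^\perp$. The matrix $B+E$ is block triangular. Its diagonal blocks are $\theta I$ and the compression of $B$ to $\mathcal U^\perp$, on which the process can be repeated.

## 3 Modification to the deflation step

Small residuals at each deflation do not guarantee a small total perturbation.

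**Example 1.** Let $Be_j=e_n/\sqrt{n-1}$ for $j<n$, and $Be_n=0$. The vectors $e_1,\dots,e_{n-1}$ can be deflated in turn at $\theta=0$, each with residual $1/\sqrt{n-1}$. The total perturbation is $-B$, which has norm one.

The trouble is that all the residuals point in the same direction. The next lemma lets us prescribe a subspace for them.

**Lemma 3.1.** *Let $B$ have order $n$ and $\|B\|\le2$. Let $0<h\le1$, and let $\mathcal Q$ be a subspace of dimension $p\ge1$. Then there are $\theta\in\mathbb C$ and a subspace $\mathcal U$ such that*
$$\dim\mathcal U\ge\frac{h^2p^2}{18n},\qquad (B-\theta I)\mathcal U\subseteq\mathcal Q,\qquad \|(B-\theta I)u\|\le h\|u\|\quad(u\in\mathcal U).$$
*In particular, taking $\mathcal Q=\mathbb C^n$,*
$$\operatorname{ord}B\le18h^{-2}\max_\theta N_B(\theta,h).\tag{2}$$

*Proof.* For $\mu\ge1$ put $G=P_{\mathcal Q}+\mu(I-P_{\mathcal Q})$ and $M=M(\theta)=G(B-\theta I)$. Let $Mu_j=\sigma_jv_j$ be a singular value decomposition, and let $\nu(\theta)$ count the $\sigma_j\le h$. Since $G\succeq I$, we have $\nu(\theta)=0$ for $|\theta|>3$.

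For a real polynomial $\varphi(t)=t\,g(t)$, define
$$R_\varphi=g(M^*M)M^*,\qquad K_\varphi=-\partial R_\varphi/\partial\bar\theta .$$
We have $\partial M/\partial\bar\theta=0$ and $\partial M^*/\partial\bar\theta=-G$. So for $\varphi(t)=t^{k+1}$,
$$K_\varphi=\sum_{l=0}^k(M^*M)^l\,G\,(MM^*)^{k-l}.$$
By linearity, for every such polynomial $\varphi$,
$$u_i^*K_\varphi v_j=(u_i^*Gv_j)\int_0^1\varphi'\big((1-x)\sigma_i^2+x\sigma_j^2\big)\,dx .\tag{3}$$
Writing $dA$ for area, Green's formula gives
$$\int_{|\theta|\le4}K_\varphi\,dA=-\frac1{2i}\oint_{|\theta|=4}R_\varphi\,d\theta .\tag{4}$$

Choose a sequence of polynomials $\varphi$ with $\varphi(0)=0$ whose derivatives converge boundedly and pointwise on $[0,36\mu^2]$ to the indicator function of $[0,h^2]$. Then $\varphi(t)\to\min(t,h^2)$ uniformly on that interval. By (3), $K_\varphi$ converges boundedly on the disc to
$$K=\sum_{i,j}\omega_{ij}\,(u_i^*Gv_j)\,u_iv_j^*,$$
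where $0\le\omega_{ij}\le1$, and $\omega_{ij}=0$ if both $\sigma_i$ and $\sigma_j$ exceed $h$. On the circle $|\theta|=4$, $R_\varphi$ converges uniformly to $h^2(B-\theta I)^{-1}G^{-1}$. Therefore (4) becomes
$$\int_{|\theta|\le4}K\,dA=\pi h^2G^{-1}.\tag{5}$$

Now
$$\operatorname{tr}K=\sum_{i,j}\omega_{ij}(u_i^*Gv_j)(v_j^*u_i),\qquad \operatorname{tr}(GK)=\sum_{i,j}\omega_{ij}|u_i^*Gv_j|^2 .$$
The matrix with entries $|v_j^*u_i|^2$ is doubly stochastic, so $\sum\omega_{ij}|v_j^*u_i|^2\le2\nu$. The Cauchy-Schwarz inequality gives $|\operatorname{tr}K|^2\le2\nu\operatorname{tr}(GK)$. Using (5), the bound $\operatorname{tr}G^{-1}\ge p$, and the Cauchy-Schwarz inequality for integrals, we obtain
$$(\pi h^2p)^2\le2\int\nu\,dA\int\operatorname{tr}(GK)\,dA\le2\cdot9\pi\max_\theta\nu(\theta)\cdot\pi h^2n .$$

Thus for each $\mu$ there are a point $\theta$ with $|\theta|\le3$ and a subspace of dimension $\lceil h^2p^2/(18n)\rceil$ on which $\|G(B-\theta I)u\|\le h\|u\|$. Let $\mu\to\infty$ along a sequence for which the points and the subspaces converge. The limits have the stated properties. ∎

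We use this freedom to keep each new residual away from the directions in which the error is already large.

**Algorithm 1.** Let $B$ have order $n$ and $\|B\|\le2$, and let $0<h\le1$. Start with $\mathcal W=\{0\}$ and $E=0$. Repeat the following while $\dim\mathcal W<n/2$.

*Step 1.* Put $\mathcal Y=\mathcal W^\perp$. Let $\mathcal Z$ be the span of the eigenvectors of $EE^*$ with eigenvalues greater than $2h^2$.

*Step 2.* Apply Lemma 3.1 to the compression of $B$ to $\mathcal Y$, with $\mathcal Q=\mathcal Y\cap\mathcal Z^\perp$.

*Step 3.* Deflate the resulting subspace $\mathcal U$ from this compression. Add the perturbation (1) to $E$, and replace $\mathcal W$ by $\mathcal W\oplus\mathcal U$.

**Theorem 3.2.** *Let $B$ have order $n$ and $\|B\|\le2$. Let $0<\eta\le1$, and let $k\ge1$ be an integer. There is a matrix $E$ with $\|E\|\le\eta$ such that $B+E$ has a block triangular form*
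$$\begin{bmatrix}B'&*\\0&T\end{bmatrix},\qquad \operatorname{ord}B'\le2^{-k}n,\qquad \deg T\le219\,k^2/\eta^2 .$$
*In particular, for $n\ge1$, some $E$ with $\|E\|\le\eta$ satisfies $\deg(B+E)\le219\,\eta^{-2}\log_2^2(2n)$.*

*Proof.* Consider one run of Algorithm 1. At every pass $E$ vanishes on $\mathcal Y$, and $\operatorname{tr}EE^*\le h^2\dim\mathcal W$. Hence
$$\dim\mathcal Z\le\tfrac12\dim\mathcal W<\tfrac12\dim\mathcal Y,$$
and so $\dim\mathcal Q>\frac12\dim\mathcal Y$. Lemma 3.1 gives $\dim\mathcal U\ge h^2n/144$. There are therefore at most $73/h^2$ passes.

Let $E'$ be the perturbation added in Step 3. Since $E=EP_{\mathcal W}$ and $E'=E'P_{\mathcal U}$,
$$(E+E')(E+E')^*=EE^*+E'E'^* .$$
The range of $E'$ lies in $\mathcal Z^\perp$, so $\mathcal Z$ reduces this sum. On $\mathcal Z$ the sum equals $EE^*$, and on $\mathcal Z^\perp$ its norm is at most $2h^2+h^2$. By induction, $\|E\|^2\le3h^2$ throughout. At the end, $\mathcal W$ is invariant under $B+E$, the restriction has degree at most $73/h^2$, and the trailing block is a compression of $B$ of order at most $n/2$.

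Now take $h=\eta/\sqrt{3k}$. Run the algorithm $k$ times, first on $B^*$ and then on the successive trailing blocks. The perturbations $E_1,\dots,E_k$ satisfy $E_iE_j^*=0$ for $i\ne j$, so their sum has squared norm at most $3kh^2=\eta^2$. The deflated part has degree at most $73k/h^2=219k^2/\eta^2$. Taking adjoints and reversing the order of the two blocks gives the stated form.

For the last assertion, take $k=\lfloor\log_2n\rfloor+1$. ∎

## 4 Separation of eigenvalues

Theorem 3.2 leaves a remainder $B'$, and exhausting it by halving takes about $\log_2n$ runs. We need another way to finish. The next lemma attaches nearly scalar blocks to a matrix by a weak coupling, so that the result has a controlled resolvent on a prescribed grid. The order of each attached block is governed by the number of small singular values *near that block*, which will be essential in Section 5.

**Lemma 4.1.** *There are absolute constants $\ell_0>0$ and $C_1\ge1$ with the following property. Let $0<\ell\le\ell_0$ and $\|B\|\le2$. Let $\Gamma$ be the union of the boundaries of some squares of the grid $\ell(\mathbb Z+i\mathbb Z)$, all lying in $|\theta|\le2$. Then there are a set $Z\subset\Gamma$ of at most $C_1\ell^{-2}$ points, square matrices $H_z$ for $z\in Z$, and a matrix $M$ such that*
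$$\|H_z-zI\|\le\ell,\qquad \operatorname{ord}H_z\le C_1\ell^{-1}\max_{|y-z|\le\ell}N_B(y,100\ell),\tag{6}$$
$$\Big\|M-\Big(B\oplus\bigoplus_{z\in Z}H_z\Big)\Big\|\le\ell^2,\qquad \|(M-\theta I)^{-1}\|\le e^{C_1/\ell}\quad(\theta\in\Gamma).\tag{7}$$

*Proof.* We first make $B-\theta I$ invertible along $\Gamma$ by corrections of low rank that depend on $\theta$. We then interpolate the corrections by a rational function, and finally realize that function through a Schur complement. Throughout, $\ell$ is sufficiently small, and in particular $100\ell\le1$.

*The corrections.* At a vertex $y$ of $\Gamma$, take a singular value decomposition $(B-yI)u_j=\sigma_jv_j$ and put
$$F_y=100\ell\sum_{\sigma_j\le100\ell}v_ju_j^* .$$
This matrix has rank $n_y=N_B(y,100\ell)$, and $\sigma_{\min}(B-yI+F_y)\ge100\ell$.

Orient each edge of $\Gamma$. On the edge from $y$ to $y'$, the matrix $\Psi(\theta)=B-\theta I+F_y$ satisfies $\sigma_{\min}(\Psi(\theta))\ge99\ell$. Put
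$$W=\Psi(y')^{-1}(B-y'I+F_{y'})=I+\Psi(y')^{-1}(F_{y'}-F_y).$$
Then $\|W\|\le4$. Also $W^{-1}=I+(B-y'I+F_{y'})^{-1}(F_y-F_{y'})$ has norm at most $4$.

The sum $\mathcal S$ of the ranges of $W-I$ and $(W-I)^*$ has dimension at most $2(n_y+n_{y'})$. It reduces $W$, and $W=I$ on $\mathcal S^\perp$. By the polar decomposition, $W=e^{iX}e^{Y}$ with Hermitian $X,Y$ that vanish on $\mathcal S^\perp$, where $\|X\|\le\pi$ and $\|Y\|\le\log4$. The path $W(t)=e^{itX}e^{tY}$, $0\le t\le1$, satisfies
$$\|W(t)^{\pm1}\|\le4,\qquad \|W'(t)\|\le20 .$$

Divide each edge into 200 segments of length $2\tau$, where $\tau=\ell/400$. Let $Z$ be the set of their endpoints, which we call nodes. There are $O(\ell^{-2})$ nodes. At the node $z=y+t(y'-y)$ define
$$F_z=\Psi(z)W(t)-(B-zI)=F_y+\Psi(z)(W(t)-I).$$
This agrees with the earlier definition at both ends of the edge. Moreover,
$$\|F_z\|\le24,\qquad \rho_z:=\operatorname{rank}F_z\le5\max(n_y,n_{y'}).$$

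Let $\theta$ lie between adjacent nodes $z,z'$, with parameters $t,t'$, and let $0\le\alpha\le1$. The matrix $B-\theta I+\alpha F_z+(1-\alpha)F_{z'}$ differs by at most $10\tau$ in norm from
$$\Psi(\theta)\big(\alpha W(t)+(1-\alpha)W(t')\big).$$
The second factor has smallest singular value at least $\frac14-\frac{20}{200}=\frac3{20}$. Hence
$$\sigma_{\min}\big(B-\theta I+\alpha F_z+(1-\alpha)F_{z'}\big)\ge14\ell .\tag{8}$$

*The rational function.* Let $q=4\lceil20/\ell\rceil$ and
$$f_z(\theta)=\frac{\tau^q}{\tau^q+(\theta-z)^q}.$$
For $\theta$ between $z$ and $z'$ as above, write $|\theta-z|=\tau(1+x)$ and $|\theta-z'|=\tau(1-x)$, where $|x|\le1$. Put $a=(1+x)^q$ and $b=(1-x)^q$. The segment is horizontal or vertical and $4$ divides $q$, so $f_z(\theta)=1/(1+a)$ and $f_{z'}(\theta)=1/(1+b)$. Therefore
$$0\le f_z(\theta)+f_{z'}(\theta)-1=\frac{1-ab}{(1+a)(1+b)}\le\frac{qx^2}{(1+|x|)^q}\le\frac2{q-1}.$$
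Every other node $w$ is at distance at least $2\tau$ from $\theta$, so $|f_w(\theta)|\le1/(2^q-1)$.

Thus $\sum_wf_w(\theta)F_w$ is within $2\ell$ of $\alpha F_z+(1-\alpha)F_{z'}$, where $\alpha=f_z(\theta)$. By (8),
$$\Phi(\theta):=B-\theta I+\sum_{z\in Z}f_z(\theta)F_z\quad\text{satisfies}\quad\sigma_{\min}(\Phi(\theta))\ge\ell\quad(\theta\in\Gamma).\tag{9}$$

*The realization.* Define a $q\times q$ matrix $S$ by $Se_j=2\tau e_{j+1}$ for $j<q$, and $Se_q=-2^{1-q}\tau e_1$. Then $\|S\|=2\tau$ and $S^q=-\tau^qI$, so
$$(\zeta I-S)^{-1}=\frac1{\zeta^q+\tau^q}\sum_{j=0}^{q-1}\zeta^{q-1-j}S^j .\tag{10}$$
With $\gamma=(2^{1-q}\tau)^{1/2}$, this gives
$$\gamma^2\,e_q^*\big((\theta-z)I-S\big)^{-1}e_1=f_z(\theta).$$

Factor $F_z=L_zR_z$ with inner dimension $\rho_z$ and $\|L_z\|,\|R_z\|\le5$. Put
$$H_z=(zI+S)\otimes I_{\rho_z},\qquad H=\bigoplus_zH_z,\qquad M=\begin{bmatrix}B&M_{12}\\M_{21}&H\end{bmatrix},$$
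where $M_{12}$ has the blocks $\gamma\,e_q^*\otimes L_z$ and $M_{21}$ has the blocks $\gamma\,e_1\otimes R_z$. Then (6) holds. Both off-diagonal blocks have norm at most $5\gamma|Z|^{1/2}\le\ell^2$, which is the first bound in (7).

Let $\theta\in\Gamma$, $z\in Z$ and $\zeta=\theta-z$. Either $\zeta^q\ge0$ or $|\zeta|\ge2\tau$. In both cases $|\zeta^q+\tau^q|\ge\frac12\max(|\zeta|,\tau)^q$. So (10) gives
$$\|(H-\theta I)^{-1}\|\le\xi:=2^{q+1}/\tau .$$
The Schur complement of $H-\theta I$ in $M-\theta I$ is
$$B-\theta I+M_{12}(\theta I-H)^{-1}M_{21}=\Phi(\theta).$$
By (9) and the block inversion formula,
$$\|(M-\theta I)^{-1}\|\le\xi+(1+\xi)^2/\ell=e^{O(1/\ell)} .\qquad∎$$

The part of $M$ that belongs to the eigenvalues inside one square of the grid is handled by the following lemma.

**Lemma 4.2.** *Let $\beta\ge1$ and $\ell>0$, and suppose that $\|Y^k\|\le\beta\ell^k$ for all $k\ge0$. Then $Y$ is within $8\ell$ of a nilpotent matrix of degree at most $\log_2\beta+2$.*

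*Proof.* The matrix $S=\sum_{k\ge0}(2\ell)^{-2k}(Y^k)^*Y^k$ satisfies
$$I\preceq S\preceq\tfrac43\beta^2I,\qquad Y^*SY\preceq4\ell^2S .$$
For $j\ge0$, let $P_j$ be its spectral projection for $[4^j,4^{j+1})$. At most $\log_2\beta+2$ of these are nonzero. Put $D=\sum2^jP_j$. Then $D^2\preceq S\preceq4D^2$, so $\|DYD^{-1}\|\le4\ell$.

It follows that $\|P_{j+k}YP_j\|\le2^{-k}\cdot4\ell$. The same bound holds for the whole block diagonal $\sum_jP_{j+k}YP_j$. Deleting these diagonals for all $k\ge0$ changes $Y$ by at most $8\ell$ and leaves a strictly block triangular matrix. ∎

## 5 With restarting

The auxiliary blocks of Lemma 4.1 have to be found inside the given matrix. We therefore begin by setting aside eigenvectors in each part of the plane. Their numbers can differ enormously from one part to another. We treat the parts in decreasing order of these numbers, restarting the deflation each time.

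Let $s\le1/10$ be the reciprocal of an integer. Partition the square $[-1-s,1+s)^2\subset\mathbb C$ into $m=(2/s+2)^2$ half-open squares of side $s$, called *cells*. Put
$$h=\frac{s}{5m},\qquad \ell=\frac h{200},\qquad \eta=\frac h{4m}.\tag{11}$$
Note that $m\le1/\ell$ and $\ell^2\le\eta$. We take $s$ small enough that $\ell\le\ell_0$.

**Lemma 5.1.** *Let $\|A\|\le1$. There are a numbering $\Delta_1,\dots,\Delta_m$ of the cells, points $\theta_j\in\Delta_j$ and integers $r_1\ge\dots\ge r_m\ge0$ with the following property. A perturbation of norm at most $mh$ makes $A$ block triangular with diagonal blocks $T_0,\Theta,B_1$, where:*

1. *$\deg T_0\le m$ and $\|B_1\|\le1$.*
2. *$\Theta=\bigoplus_j\theta_jI$ acts on an orthogonal sum $\bigoplus_j\mathcal V_j$, with $\dim\mathcal V_j=\lfloor r_j/m\rfloor$.*
3. *$N_{B_1}(\theta,h)\le2^mr(\theta)$ for all $\theta$. Here $r(\theta)=r_j$ on $\Delta_j$, and $r(\theta)=0$ outside the cells.*

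*Proof.* We deflate $m$ times. At step $j$, let $B$ be the current trailing block, and maximize $N_B(\theta,h)$ over the cells not yet used. Call the maximum $r_j$, a maximizing point $\theta_j$, and its cell $\Delta_j$. Deflate the span of the $r_j$ corresponding right singular vectors. The total perturbation has norm at most $mh$, and the final trailing block $B_1$ is a compression of $A$.

Fix $j$. Let $a_i$ be the maximum of $N_B(\theta,h)$ over $\Delta_j\cup\dots\cup\Delta_m$, where $B$ is the trailing block after $i$ steps. Then $a_{j-1}=r_j$. For $i\ge j$ we have $r_i\le a_{i-1}$, and Observation 2 gives $a_i\le a_{i-1}+r_i\le2a_{i-1}$. This proves the third assertion on $\Delta_j$. Outside the cells it holds because $|\theta|\ge1+s>1+h$.

The deflated part $T$ is block triangular with diagonal blocks $\theta_jI_{r_j}$, and the $\theta_j$ are distinct. So $\ker(T^*-\bar\theta_jI)$ has dimension $r_j$. Renumber so that the $r_j$ decrease. For $j=m,m-1,\dots,1$, choose in this kernel a subspace $\mathcal V_j$ of dimension $\lfloor r_j/m\rfloor$, orthogonal to those already chosen. This is possible because their dimensions add up to at most $(m-1)r_j/m$.

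The sum of the $\mathcal V_j$ is invariant under $T^*$. Hence $T$ is block triangular with trailing block $\Theta$ and a leading block $T_0$ of degree at most $m$. ∎

We call $\bigoplus\mathcal V_j$ the *reserve*. Set $r_{m+1}=0$. Let $\Omega_k(t)$ be the set of points at distance at most $th$ from $\Delta_1\cup\dots\cup\Delta_k$, where distance is measured in the maximum norm of $\mathbb R^2$. Let $\Omega_0(t)=\emptyset$, and put
$$D_k=\Omega_k(5k),\qquad 1\le k\le m.$$
By (11), $D_k$ is a union of closed squares of the grid $\ell(\mathbb Z+i\mathbb Z)$, and it lies in $|\theta|\le1.7$. Let $\Gamma_k$ be the union of the boundaries of these squares. Finally, put
$$\beta=e^{C_1/\ell},\quad L=\lceil C_1^2\ell^{-3}\rceil,\quad \Lambda=72\beta^2(L+1)2^m,\quad \nu=\big\lceil\log_2\big(\Lambda m^2(L+1)\big)\big\rceil .$$
These numbers depend only on $s$, and $\nu=O(1/\ell)$.

**Algorithm 2.** Start from the form in Lemma 5.1. Before round $k$, the diagonal blocks are $T_0$, the current reserve block $\Theta$, a block $B_k$, and some *finished* blocks, in this order. For $k=1,\dots,m$, do the following.

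*Step 1.* Apply Theorem 3.2 to $B_k$, with error $\eta$ and $\nu$ halvings. Declare the trailing block finished. Call the leading block $B_k'$, and its order $n_k$.

*Step 2.* Apply Lemma 4.1 to $B_k'$ and $\Gamma_k$, obtaining the matrices $H_z$ and $M$. For each node $z$, choose $j(z)\le k$ with $|z-\theta_{j(z)}|\le2\sqrt2\,s$. This is possible since $5kh\le s$.

Let $X$ be the off-diagonal block that maps the space of $B_k'$ into the reserve. Remove from the reserve mutually orthogonal subspaces
$$\mathcal H_z\subseteq\mathcal V_{j(z)}\cap(\operatorname{range}X)^\perp,\qquad \dim\mathcal H_z=\operatorname{ord}H_z ,$$
replacing each $\mathcal V_j$ by the orthogonal complement of what was removed from it. Place the removed subspaces after the remaining reserve. Together with the space of $B_k'$ they carry one diagonal block, the direct sum $B_k'\oplus\bigoplus_z\theta_{j(z)}I$. Replace this block by $M$.

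*Step 3.* By (7), $M$ has no eigenvalue on $\Gamma_k$. Put $M$ in block triangular form so that the leading block $B_{k+1}$ carries the eigenvalues outside $D_k$. Let there be one further block $T$ for each grid square of $D_k$, carrying the eigenvalues inside that square. If $w$ is the centre of the square, replace $T-wI$ by the nilpotent matrix of Lemma 4.2, and declare the block finished.

**Theorem 5.2.** *For every square complex matrix $A$ with $\|A\|\le1$ and every $0<\varepsilon\le1$, there is a complex matrix $E$ such that*
$$\|E\|\le\varepsilon,\qquad \deg(A+E)\le C\varepsilon^{-18}.$$

*Proof.* Choose $s$ as above with $c\varepsilon\le s\le\varepsilon/4$, and put $h_k=h-2(k-1)\eta$. We show by induction that Algorithm 2 can be carried out, and that for $k=1,\dots,m+1$,
$$\|B_k\|\le\tfrac74+2(k-1)\eta\le2,\tag{12}$$
$$N_{B_k}(\theta,h_k)\le2^mr(\theta)\quad\text{for }\theta\notin\Omega_{k-1}(5k-3),\tag{13}$$
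$$\operatorname{ord}B_k\le\Lambda r_k.\tag{14}$$
Note that $h_k\ge h/2=100\ell\ge1/(2\beta)$.

For $k=1$, (12) and (13) come from Lemma 5.1. Then (14) follows from (2) with threshold $1/(2\beta)$. Assume now that the three statements hold up to some $k\le m$.

*Round $k$ can be carried out.* By (14) and the choice of $\nu$, we have $(L+1)n_i\le r_i/m^2$ for $i\le k$. Also $\|B_k'\|\le\frac74+(2k-1)\eta\le2$, so Lemma 4.1 applies.

By (6), the matrices $H_z$ of round $i$ have total order at most $Ln_i$. The condition involving $X$ excludes at most $n_i$ further dimensions of each $\mathcal V_j$. The space $\mathcal V_j$ is used only in rounds $i\ge j$, and
$$\sum_{i=j}^k(L+1)n_i\le\sum_{i=j}^k\frac{r_i}{m^2}\le\frac{r_j}m .$$
The left side is an integer, so it is at most $\lfloor r_j/m\rfloor$. Thus the reserve suffices for Step 2.

In Step 3, the resolvent of each diagonal block of $M$ is a diagonal block of the resolvent of $M$. Its norm on $\Gamma_k$ is therefore at most $\beta$. Cauchy's formula on the boundary of a grid square gives $\|(T-wI)^i\|\le\beta\ell^i$ for all $i\ge0$, so Lemma 4.2 applies.

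*Proof of (12) and (13) for $k+1$.* Since $\|H_z\|\le1.7+\ell\le7/4$ and $\ell^2\le\eta$, (7) gives
$$\|B_{k+1}\|\le\|M\|\le\tfrac74+2k\eta .$$
By (6), $N_{H_z}(\theta,h)=0$ when $|\theta-z|>2h$. So Observation 2 and (7) give, for every $\theta$,
$$\begin{aligned}N_{B_{k+1}}(\theta,h_{k+1})&\le N_{B_k'}(\theta,h_k-\eta)+\sum_zN_{H_z}(\theta,h)\\&\le N_{B_k}(\theta,h_k)+\sum_{|z-\theta|\le2h}\operatorname{ord}H_z .\end{aligned}\tag{15}$$
If $\theta\notin\Omega_k(5k+2)$, the last sum is empty, and (13) applies to $B_k$ at $\theta$. This proves (13) for $k+1$.

*Proof of (14) for $k+1$.* First let $\theta\notin D_k$. Suppose that $|z-\theta|\le2h$ and $|y-z|\le\ell$. Then $y\notin\Omega_k(5k-3)$. So (13) applies at $y$, and $r(y)\le r_{k+1}$. Since $100\ell\le h_k-\eta$,
$$N_{B_k'}(y,100\ell)\le N_{B_k}(y,h_k)\le2^mr_{k+1}.$$
By (6), the last sum in (15) is at most $L2^mr_{k+1}$. By (13), the term $N_{B_k}(\theta,h_k)$ is at most $2^mr_{k+1}$. Hence
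$$N_{B_{k+1}}\big(\theta,1/(2\beta)\big)\le(L+1)2^mr_{k+1}.\tag{16}$$

Next let $\theta\in D_k$. The resolvent of $B_{k+1}$ is holomorphic near $D_k$ and has norm at most $\beta$ on $\Gamma_k$. By the maximum principle, it has norm at most $\beta$ on all of $D_k$. So the left side of (16) is zero there.

Thus (16) holds for every $\theta$, and (2) gives
$$\operatorname{ord}B_{k+1}\le18(2\beta)^2(L+1)2^mr_{k+1}=\Lambda r_{k+1}.$$
This completes the induction. Since $r_{m+1}=0$, the block $B_{m+1}$ is empty.

*The total perturbation.* The changes from $\theta_{j(z)}I$ to $H_z$ have norm at most $2\sqrt2\,s+\ell\le3s$. Over all nodes and all rounds, they act within mutually orthogonal subspaces of the original reserve. Their sum therefore has norm at most $3s$.

The other changes in one round have norm at most $\eta$ in Step 1, $\ell^2\le\eta$ in Step 2, and $8\ell$ in Step 3. Including the perturbation of Lemma 5.1, we get
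$$\|E\|\le3s+mh+m(2\eta+8\ell)\le4s\le\varepsilon .$$

*The degree.* The block $T_0$ and the remaining reserve block each have degree at most $m$. In each round, Step 1 finishes a block of degree $O(\nu^2/\eta^2)$, and Step 3 finishes $O(\ell^{-2})$ blocks of degree $O(1/\ell)$. We have
$$m=O(s^{-2}),\qquad 1/\ell=O(s^{-3}),\qquad \nu=O(s^{-3}),\qquad 1/\eta=O(s^{-5}).$$
By Observation 1,
$$\deg(A+E)\le2m+m\cdot O(s^{-16}+s^{-9})=O(\varepsilon^{-18}).\qquad∎$$

A bound on the degree leads directly to a bound on the conditioning of the eigenvectors.

**Theorem 5.3.** *For each $0<\varepsilon\le1$ there is a finite set $\Sigma_\varepsilon\subset\mathbb C$ with the following property. For every square complex matrix $A$ with $\|A\|\le1$, there are an invertible complex matrix $V$ and a diagonal matrix $D$ such that*
$$\|A-VDV^{-1}\|\le\varepsilon,\qquad \|V\|\,\|V^{-1}\|\le\exp\big(C\varepsilon^{-18}\log(2/\varepsilon)\big).$$
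*The diagonal entries of $D$ lie in $\Sigma_\varepsilon$ and take at most $C\varepsilon^{-18}$ distinct values.*

*Proof.* Let $d$ be the bound of Theorem 5.2 for $\varepsilon/2$, rounded up. By Observation 1, $A$ is within $\varepsilon/2$ of a block triangular matrix with at most $d$ diagonal blocks $\lambda_jI$.

Put $\delta=\varepsilon/(2\lceil\sqrt d\,\rceil)$, and let $\Sigma_\varepsilon$ be the set of points of $\delta(\mathbb Z+i\mathbb Z)$ of modulus at most $2$. Every disc of radius $\varepsilon/2$ contains at least $d$ lattice points. So we can replace the $\lambda_j$ by distinct points $\mu_j\in\Sigma_\varepsilon$ with $|\mu_j-\lambda_j|\le\varepsilon/2$.

The resulting matrix $\tilde A$ is within $\varepsilon$ of $A$, and $\prod_j(\tilde A-\mu_jI)=0$. Hence it is diagonalizable. Its spectral projections satisfy
$$P_j=\prod_{i\ne j}\frac{\tilde A-\mu_iI}{\mu_j-\mu_i},\qquad \|P_j\|\le(4/\delta)^{d-1}.$$
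Let the columns of $V_j$ be an orthonormal basis of the range of $P_j$, and put $V=[V_1\ V_2\ \cdots]$. Then $\|V\|\le\sqrt d$. The block rows of $V^{-1}$ are $V_j^*P_j$, so $\|V^{-1}\|\le\sqrt d\,(4/\delta)^{d-1}$. ∎

A bounded operator on a separable complex Hilbert space is *block diagonal* if it is an orthogonal direct sum of finite matrices. It is *quasidiagonal* if it is a norm limit of block diagonal operators; see [15]. It is *algebraic* if a nonzero polynomial annihilates it.

**Theorem 5.4.** *Every quasidiagonal operator is a norm limit of block diagonal operators that are algebraic and similar to normal operators. For a block diagonal operator, the approximants can be taken with the same block decomposition.*

*Proof.* It suffices to treat $T=\bigoplus A_j$ with $\|T\|\le1$. Apply Theorem 5.3 to each $A_j$ with the same $\varepsilon$. The direct sum of the approximants is within $\varepsilon$ of $T$, and $\prod_{\mu\in\Sigma_\varepsilon}(t-\mu)$ annihilates it. The eigenvector matrices constructed above and their inverses are uniformly bounded. Their direct sum is therefore a similarity to a diagonal operator. ∎

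The degree in Theorem 5.2 must grow at least like a power of $1/\varepsilon$.

**Example 2.** Let $A$ be diagonal, with the points of $3\varepsilon(\mathbb Z+i\mathbb Z)$ in the closed unit disc as its entries. There are at least $c\varepsilon^{-2}$ such points, and the closed discs of radius $\varepsilon$ around them are disjoint. Let $\|E\|\le\varepsilon$. By the Bauer-Fike theorem, the eigenvalues of $A+tE$ stay in these discs for $0\le t\le1$. By continuity, each disc contains an eigenvalue of $A+E$. Hence $\deg(A+E)\ge c\varepsilon^{-2}$.

## 6 Conclusion and future work

At a fixed relative backward error, the number of distinct eigenvalues of a complex matrix and the condition number of its eigenvectors can both be bounded independently of its order. Singular vectors of shifted matrices enter the proof in two ways. They supply the subspaces that are deflated, and their number bounds the order of the block left after each restart.

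Three questions remain open.

- The best exponent in Theorem 5.2 lies between $2$ and $18$. Theorem 3.2 attains $2$ at the price of a factor $\log^22n$.
- We do not know whether the condition number in Theorem 5.3 can be made polynomial in $1/\varepsilon$.
- Algorithms 1 and 2 are constructions in exact arithmetic. We have not studied their cost or tested them numerically. In particular, we do not know whether a block form of the least squares correction in [1] can find the subspaces of Lemma 3.1 efficiently.
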